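# LOOFair: Truthful Local and Global Fairness in Federated Learning via Leave-One-Out Price Lotteries

Claude

*Autonomous unpublished manuscript*

## Abstract

The most accurate federated classifier that is fair within every client (*local fairness*) and on the pooled population (*global fairness*) asks some clients to give up accuracy for the others. Existing methods assume that clients report this cost honestly. Removing the assumption raises two challenges. (**CH1**) *A client influences the price of disparity that it faces, and removing this influence upsets the global constraints.* (**CH2**) *Paying clients to be honest can take a subsidy that does not shrink as the federation grows.*

We resolve both when clients maximize accuracy minus payments, their contributions to global disparity can be audited, and classifiers are randomized, with global fairness and budgets measured in expectation over the randomization. Consider $m$ clients and $K$ linear global constraints of tolerance $\delta>0$, where no client's contribution plus its share of the tolerance exceeds $\omega$. In our mechanism, LOOFair, honesty is a dominant strategy, participation never hurts, and no fairness tolerance is relaxed. On every instance, the accuracy loss and the server's gain or loss are at most $\mathrm{poly}(K)\,\omega\log m/\delta$. For $\omega=O(1/m)$ and fixed $K,\delta$, this is $O(\log m/m)$. We prove that $\Omega(1/m)$ is unavoidable in the worst case, and that a constant loss is unavoidable without payments.

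## 1 Introduction

Under heterogeneous data, neither local nor global fairness implies the other (Hamman and Dutta 2024). LoGoFair (Zhang et al. 2025a) enforces both through a dual decomposition. Each client handles its own constraints, and a shared multiplier $\lambda$ coordinates the global ones.

This multiplier is a price on disparity, but nobody pays it. A bank or hospital that overstates the cost of changing its decisions is assigned less of the global correction. We ask whether the optimal fair classifier remains attainable when clients act in their own interest. Payments turn out to be necessary, and even with payments two challenges remain.

**CH1: Truthful prices need not produce global fairness.** A client cannot manipulate a price computed without its report. But then every client faces a different price, and the resulting decisions need not satisfy the global constraints.

**CH2: Truthfulness can be expensive.** The Vickrey–Clarke–Groves (VCG) mechanism selects the optimal classifier. Section 5 shows that it can need a constant subsidy however large $m$ is.

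To address **CH1**, LOOFair offers each client a random price computed from the other clients, and corrects its distribution for the effect of leaving clients out. The correction converges geometrically because prices depend analytically on client weights. To address **CH2**, it occasionally charges the higher of two random prices, and returns the proceeds through rebates that no recipient can influence.

Our contributions, in the model of Section 3, are as follows:

- We construct an exactly truthful, voluntary and fair mechanism whose cost is $O(\log m/m)$ for balanced federations and fixed $K,\delta$. It needs no prior on clients and no continuity of scores.
- We prove that this rate is optimal up to the logarithm, and that payments cannot be dropped.
- We give a general method for making leave-one-out prices clear a market in expectation, for several goods that need not be substitutes.

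## 2 Related Work

### 2.1 Fair Federated Learning

Post-processing for equalized odds is due to Hardt, Price and Srebro (2016). Mixtures of classifiers are the standard output of Lagrangian methods (Agarwal et al. 2018). Beyond LoGoFair, Duan et al. (2025) and Zhang et al. (2025b) treat local and global fairness with several classes, and Xue and Yu (2026) study private federated fair classification. These works take clients to be cooperative. Incentive schemes for federated learning address data contribution (Cong et al. 2020) or honest updates (Chakarov et al. 2024), not the division of a fairness constraint.

### 2.2 Truthful Markets

Truthfulness, voluntary participation, efficiency and budget balance are incompatible (Myerson and Satterthwaite 1983). For single-unit traders in one good, McAfee (1992) loses only one trade by separating buying and selling prices. Our two-price tariff follows that idea.

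For richer traders, Segal-Halevi, Hassidim and Aumann (2018a,b) use random halving, with one good or with gross substitutes. Their relative loss bounds decay as the inverse square root of market size, up to logarithms. They achieve feasibility and avoid deficits in every realization, which we do not claim. Prices that a trader cannot influence appear, with asymptotic guarantees, in Córdoba and Hammond (1998) and Kovalenkov (2002). Hsu et al. (2016) obtain approximate truthfulness for general separable convex programs. We know of no earlier exactly truthful, voluntary mechanism with worst-case loss and subsidy $\tilde O(1/m)$ for general concave traders in several goods, even with lotteries.

Our price distribution has the form of the exponential mechanism (McSherry and Talwar 2007). Report-independent rebates go back to Bailey (1997) and Cavallo (2006). The correction series resembles iterated bootstrap bias reduction (Hall and Martin 1988).

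## 3 Preliminaries

### 3.1 Fairness Notions

Let $(X,A,Y,C)$ denote features, sensitive group, binary label and client. There are $m\ge2$ clients with public weights $p_c=P(C=c)>0$. Write $\eta=P(Y=1\mid X,A,C)$. Client $c$ predicts $1$ with probability $h_c(x,a)$, and its share of total accuracy is
$$\mathrm{Acc}_c(h_c)=P(\widehat Y=Y,\ C=c)\in[0,p_c].$$

We use the composite linear disparities of LoGoFair, which include demographic parity (DP) and equalized odds (EO). Client $c$ contributes
$$z_c(h_c)=\sum_a\mathbb E\big[\phi^{a,c}(\eta)\,h_c(X,a)\mid A=a,C=c\big]\in\mathbb R^K$$
to the global disparities, where $\phi^{a,c}$ is affine. Population normalizers such as $P(A=a)$ are public. With two groups, $K=1$ for DP and $K=2$ for EO.

Each client has its own local constraints of the same form. They define a convex set $\mathcal H_c$ of classifiers that contains $h\equiv0$. The benchmark is
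$$\mathrm{OPT}=\max\Big\{\sum_c\mathrm{Acc}_c(h_c):\ h_c\in\mathcal H_c,\ \Big\|\sum_cz_c(h_c)\Big\|_\infty\le\delta\Big\}.$$

### 3.2 Self-Interested Clients

A client that stands alone must stay within its share of the tolerance, $\|z_c\|_\infty\le p_c\delta$. Let $\mathrm{Acc}_c^0$ be its best accuracy over $\mathcal H_c$ under this rule. A *quota* $y\in\mathbb R^K$ shifts the allowance. The client's private *type* is
$$\Theta_c=\big\{(\mathrm{Acc}_c(h)-\mathrm{Acc}_c^0,\ y):\ h\in\mathcal H_c,\ \|z_c(h)-y\|_\infty\le p_c\delta\big\}.$$

**Assumption 1.** We have $\delta>0$, and a public number $\omega$ satisfies $\|z_c(h)\|_\infty+p_c\delta\le\omega$ for all $c$ and all $h\in\mathcal H_c$.

For equally weighted clients, $\omega=O(1/m)$ under DP when group probabilities are bounded below. The same holds under EO when group–label probabilities are bounded below.

A type is a compact convex subset of $[-p_c,p_c]\times[-\omega,\omega]^K$. It contains $(0,0)$, and every $y$ with $\|y\|_\infty\le p_c\delta$ occurs in it. A client may report any set with these properties.

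A *mechanism* gives each client a lottery over pairs consisting of a closed set $Q\subset\mathbb R^K$ and a payment. For each draw, the client deploys its best $h\in\mathcal H_c$ with $z_c(h)\in Q$, and this requirement is enforced by audit. Its utility is the expectation of $\mathrm{Acc}_c(h)-\mathrm{Acc}^0_c$ minus the payment, or $-\infty$ if it cannot comply. Its overall classifier is the mixture over draws.

**Definition 1.** A mechanism is *truthful* if an honest report maximizes utility whatever the others report. It is *voluntary* if an honest report always gives nonnegative utility. It is *fair* if honest reports yield mixtures that satisfy all local and global constraints. It has *cost* at most $\varepsilon$ if, under honest reports on every instance, accuracy is at least $\mathrm{OPT}-\varepsilon$ and expected payments sum to a number in $[-\varepsilon,\varepsilon]$.

## 4 LOOFair

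### 4.1 Overview

**Theorem 1 (Truthful local and global fairness).** In the model of Section 3 and under Assumption 1, LOOFair is truthful, voluntary and fair. Its cost is at most
$$\varepsilon=(2K)^{O(1)}\,\frac{\omega\log(2m)}{\delta},$$
where the exponent is an absolute constant. (Proof in **Appendix A**.)

**Remark 1.** An additional flat fee $p_c\varepsilon$ removes the subsidy entirely. It costs each client the equivalent of $\varepsilon$ of its own accuracy.

**Remark 2.** Local fairness holds for every draw, and global fairness holds for the mixture. Suppose that each client uses $n$ independent draws on equal random parts of its population. Truthfulness is unaffected. By Hoeffding's inequality, the expected deviation of the realized global disparity from its mean is $O(\omega\sqrt{m\log(2K)/n})$.

The construction has two phases. The first defines a family of price lotteries. The second selects a member of this family for each client without reading that client's report.

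### 4.2 Price Lotteries

A *tariff* $T$ charges $T(y)$ for quota $y$. We use linear tariffs $\langle\lambda,y\rangle$ and two-price tariffs $\max\{\langle\lambda,y\rangle,\langle\lambda',y\rangle\}$. Let $y_c(\lambda)$ and $y_c(\lambda,\lambda')$ be the quotas that maximize $v-T(y)$ over $(v,y)\in\Theta_c$, with lexicographic tie-breaking. Define
$$H_c(\lambda)=\max_{(v,y)\in\Theta_c}\big(v-\langle\lambda,y\rangle\big).$$
This plays the role of LoGoFair's local dual objective, and $\nabla H_c=-y_c$ almost everywhere.

For a vector $t$ of client weights, let
$$\pi_t(d\lambda)\propto\exp\Big(-\frac1\tau\sum_ct_cH_c(\lambda)\Big)d\lambda .$$
The symbol $\mathbb E_t$ integrates $\lambda$ and $\lambda'$ independently against $\pi_t$, and $\bar\lambda_t=\mathbb E_t\lambda$. The mechanism uses only 0/1 weights. The proof also uses complex weights.

Given a *tilt* $u$ in dimension $K$, put
$$g_{t,u}(\lambda)=1-\gamma+\langle\lambda-\bar\lambda_t,u\rangle/\tau .$$
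Let $\nu_{t,u}$ place weight $g_{t,u}\pi_t$ on linear tariffs and weight $\gamma\,\pi_t\otimes\pi_t$ on two-price tariffs. It has total mass one, though it may be signed. Client $c$'s mean quota under it is $\alpha_c(t)-B_c(t)u$, where
$$\alpha_c(t)=(1-\gamma)\mathbb E_ty_c(\lambda)+\gamma\,\mathbb E_ty_c(\lambda,\lambda'),\qquad B_c(t)=-\frac1\tau\mathbb E_t\big[y_c(\lambda)(\lambda-\bar\lambda_t)^\top\big].$$

### 4.3 Leave-One-Out Correction Procedure

Client $c$ will face the weights $\mathbf 1-e_c$, where $e_c$ is a standard basis vector. For a function $F$ of the weights, define
$$(\mathcal JF)(t)=\sum_ct_cB_c(t-e_c)F(t-e_c),\qquad \mathcal J^\dagger=\sum_{j=0}^{k-1}(I-\mathcal J)^j .$$
Terms with $t_c=0$ are always omitted. Set
$$b(t)=\sum_ct_c\,\alpha_c(t-e_c),\qquad u=\mathcal J^\dagger b .$$
With the tilts $u(\mathbf 1-e_c)$, the mean quotas sum to $(b-\mathcal Ju)(\mathbf 1)$, which we will show is negligible.

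Rebates are built in the same way. Let $P_c(t)$ be client $c$'s mean payment under $\nu_{t,u(t)}$. Let $\mathcal J_0$ be $\mathcal J$ with every $B_c(t)$ replaced by $1/\sum_jt_j$. Set
$$V(t)=\sum_ct_cP_c(t-e_c),\qquad r=\mathcal J_0^\dagger V .$$

**Algorithm 1 (LOOFair).** For a large absolute constant $C_0$, set
$$N=(2K)^{C_0},\quad k=\lceil2\log_2(2m)\rceil,\quad R=8kN^2,$$
$$\gamma=N/R,\quad s=300K^2R,\quad \tau=3\omega s/\delta .$$
If $\tau>1/2$, every client stands alone. Otherwise, treat each client $c$ as follows, with $t=\mathbf 1-e_c$.

1. Form $\nu_{t,u(t)}$ and replace $g=g_{t,u(t)}$ by $\tilde g=(1-\gamma)g_+/\mathbb E_tg_+$. This gives a probability distribution over tariffs.
2. With probability $1-\tau$, run the *market stage*. Draw a tariff $T$ and take the quota $y$ that is best for the reported type. Require $\|z_c-y\|_\infty\le p_c\delta$, charge $T(y)$, and rebate $r(t)_+/(m-1)$.
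3. With the remaining probability $\tau$, require $z_c=0$ and pay the client $p_c$.

## 5 Lower Bounds

**Theorem 2.** Let $m\ge2$ and $0<\delta\le1/4$. Consider equally weighted clients, each with two equally likely groups, under DP with local tolerance $1/2$. Here $K=1$ and one may take $\omega=1/m$.

(a) Every truthful, fair mechanism without payments loses accuracy at least $1/96$ on some instance.

(b) Every truthful, voluntary, fair mechanism has cost at least $1/(120m)$.

(c) For even $m$, the VCG mechanism that gives each client its marginal contribution to the total gain needs a subsidy of $1/16$ on some instance.

(Proof in **Appendix B**.) For fixed $\delta$, the optimal cost on this class therefore lies between $\Omega(1/m)$ and $O(\log m/m)$.

## 6 Conclusion

With payments and randomized classifiers, self-interested clients can attain local and global fairness almost as accurately as cooperative ones. For fixed $K$ and $\delta$, a balanced federation loses the equivalent of $O(\log m)$ clients.

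LOOFair receives complete types, and we give no guarantee on running time, communication, privacy or collusion. It remains open whether the logarithm is necessary, what the optimal dependence on $K$ and $\delta$ is, and whether the same rate is possible with global fairness in every draw.

## Appendix A. Proof of Theorem 1

If $\tau>1/2$, standing alone has cost at most $1<2\tau$. So assume $\tau\le1/2$. Since $\omega\ge\delta/m$, we have $R\le s\le m/6$.

Throughout, $M$ denotes a bound of the form $(2K)^{O(1)}$. It may change between occurrences, but it never depends on $N$, $m$ or the types. We choose $C_0$ last, so that $N$ dominates the finitely many such bounds that arise. The pairing $\langle\cdot,\cdot\rangle$ is bilinear, and $\|\cdot\|$ is the Euclidean or operator norm. Write
$$H=\sum_cH_c,\qquad \pi=\pi_{\mathbf 1},\qquad \mathbb E=\mathbb E_{\mathbf 1},\qquad\Omega(\varrho)=\{t\in\mathbb C^m:\|t-\mathbf 1\|_1<\varrho\}.$$

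**Proof sketch.** We pass to coordinates in which $\pi$ is well rounded. In these coordinates, convexity bounds the *sum* of all clients' price sensitivities independently of $m$. Cauchy estimates then make $I-\mathcal J$ contract, at the expense of a smaller complex domain at each step. The coordinates are used only in the analysis.

### A.1 Lemmas

**Lemma 1 (Coordinates).** There are $\lambda_0$ with $\|\lambda_0\|_1\le3/\delta$ and an invertible matrix $U$ with the following properties. Put
$$\lambda=\lambda_0+Ux,\quad w=U^\top y/\tau,\quad f(x)=\frac{H(\lambda)-\min H}{\tau},\quad G=e^{f/(8K)}.$$

(a) If $\|y\|_\infty\le\omega$ with $y$ real, then $\|w\|\le1/s$. For every complex $y$, $\|y\|_\infty\le2Km\omega\|w\|$.

(b) We have $f\le1$ on the unit ball, and $\|x\|\le K(2f(x)+1)$ everywhere. In particular, $1+f+\|x\|\le MG$.

(c) We have $\mathbb EG^4\le2$ and $\mathbb E[G^4(1+\|\nabla f\|)]\le8K$.

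*Proof.* The properties of types give $H(0)\le1$ and $H(\lambda)\ge\delta\|\lambda\|_1-1$. They also make $H$ an $m\omega$-Lipschitz function in $\|\cdot\|_1$. So the convex set $S=\{H\le\min H+\tau\}$ lies in the $\ell_1$ ball of radius $3/\delta$ about zero, and contains an $\ell_1$ ball of radius $\tau/(m\omega)$. By John's theorem, there are $\lambda_0,U$ with
$$\lambda_0+U\mathbb B\subset S\subset\lambda_0+KU\mathbb B,$$
where $\mathbb B$ is the unit ball.

For $x\in\mathbb B$ we have $\|Ux\|_1\le3/\delta$, which gives the first claim of (a). Each vector $\tau e_i/(m\omega)$ equals $Ux$ for some $\|x\|\le2K$, which gives the second.

Let $x^*$ minimize $f$. If $f(x)\le1$, then $\|x\|\le K$. Otherwise both $x^*$ and $x^*+(x-x^*)/f(x)$ lie in $\{f\le1\}\subset K\mathbb B$. This proves (b).

For $\theta=1-1/(2K)$, convexity gives $\theta f(x)\ge f(x^*+\theta(x-x^*))$. Hence
$$\int e^{-\theta f}\le\theta^{-K}\int e^{-f}\le2\int e^{-f}.$$
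The gradient inequality from $x$ to a unit vector parallel to $\nabla f(x)$ gives $\|\nabla f\|\le1+\langle\nabla f,x\rangle$. Integration by parts gives
$$\int\langle\nabla f,x\rangle e^{-\theta f}=\frac K\theta\int e^{-\theta f}.$$
Together these prove (c). ∎

From now on, quotas and the vectors $\alpha_c,b,u$ are written in the $w$ coordinates, and $B_c$ is conjugated accordingly. Then
$$g_{t,u}=1-\gamma+\langle x-\bar x_t,u\rangle,\qquad B_c(t)=-\mathbb E_t[w_c(x)(x-\bar x_t)^\top].$$
Let $w_c^0$ be client $c$'s quota at the price $\lambda_0$. The vector $-\sum_cw_c^0$ is a subgradient of $f$ at zero, so Lemma 1(b) gives
$$\Big\|\sum_cw_c^0\Big\|\le1.\tag{1}$$
For a tariff $T$, put $\tilde T(w)=(T(y)-\langle\lambda_0,y\rangle)/\tau$. This equals $\langle x,w\rangle$ or $\max\{\langle x,w\rangle,\langle x',w\rangle\}$. If $w_c$ is the quota chosen under $T$, define
$$\Delta_c=\tilde T(w_c)-\tilde T(w_c^0).$$

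**Lemma 2 (Summable sensitivities).** For $t\in\Omega(R)$, the complex measure $\pi_t$ is well defined and $|d\pi_t/d\pi|\le4G$. Its integrals of polynomially bounded functions are holomorphic in $t$, and
$$\sum_ct_c\,\mathbb E_tw_c(x)=0,\qquad\sum_ct_cB_c(t)=I.\tag{2}$$
There are numbers $\kappa_c\ge0$ such that, for all $t\in\Omega(R)$ and $\|u\|\le1$, we have $\sum_c|t_c|\kappa_c\le M$ and each of the following is at most $\kappa_c$:
$$\|\mathbb E_tw_c(x)-w_c^0\|,\qquad\|\mathbb E_tw_c(x,x')-w_c^0\|,\qquad\|B_c(t)\|,\qquad\Big|\int\Delta_c\,d\nu_{t,u}\Big| .$$

*Proof.* Let $\psi_c(x)=(H_c(\lambda_0+Ux)-H_c(\lambda_0))/\tau$, which is $1/s$-Lipschitz. The potential of $\pi_t$ is $f_t=f+\varphi_t$, where $\varphi_t=\sum_c(t_c-1)\psi_c$. We have $\|\nabla\varphi_t\|\le1$ and
$$|\varphi_t|\le\frac Rs\|x\|\le\frac{2f+1}{300K}.$$
Thus $e^{|\varphi_t|}\le2G$ and $|\varphi_t|\le17G/300$. By Lemma 1(c), $\mathbb E|e^{-\varphi_t}-1|\le68/300<1/2$. This gives the density bound, and dominated convergence gives holomorphy.

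All integrations by parts below involve locally Lipschitz functions with exponential decay. Since $\nabla f_t=-\sum_ct_cw_c(x)$, the identities in (2) are $\mathbb E_t\nabla f_t=0$ and $\mathbb E_t[\nabla f_t(x-\bar x_t)^\top]=I$.

Define $D_c(x)=\psi_c(x)+\langle w_c^0,x\rangle$, so that $\nabla D_c=w_c^0-w_c(x)$. Convexity and (1) give
$$0\le D_c\le2\|x\|/s,\qquad\sum_cD_c\le f+\|x\|.$$
Take $\kappa_c=M\,\mathbb E[D_cG^3(1+\|\nabla f\|)]$ with $M$ large enough. Lemma 1 gives $\sum_c\kappa_c\le M$ and $\max_c\kappa_c\le M/s$. Hence $\sum_c|t_c|\kappa_c\le M$ on $\Omega(R)$.

*Linear tariffs.* Here $\Delta_c=-\langle x,\nabla D_c\rangle$. With $g=g_{t,u}$, integration by parts gives
$$w_c^0-\mathbb E_tw_c(x)=\mathbb E_t[D_c\nabla f_t],$$
$$B_c(t)=\mathbb E_t\big[D_c\big(\nabla f_t(x-\bar x_t)^\top-I\big)\big],$$
$$\mathbb E_t[g\Delta_c]=-\mathbb E_t\big[D_c\big(g\langle x,\nabla f_t\rangle-Kg-\langle x,u\rangle\big)\big].$$
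We have $\|\bar x_t\|\le M$ and $|g|+\|x\|\le MG$. Each right side is therefore at most $M\,\mathbb E[D_cG^3(1+\|\nabla f\|)]$ in norm.

*Two-price tariffs.* Let $x^\circ$ be whichever of $x,x'$ has the larger inner product with $w_c^0$, with ties going to $x$. Let $x^\bullet$ be the other point. This choice depends only on $x-x'$. Define
$$\hat D_c=\frac{\max_{\Theta_c}(v-T(y))-H_c(\lambda_0)}{\tau}+\langle x^\circ,w_c^0\rangle .$$
Keeping the choice made at $\lambda_0$ shows that $\hat D_c\ge0$. Evaluating the two-price choice $w_c=w_c(x,x')$ at the linear price $x^\circ$ shows that
$$\hat D_c+\langle x^\bullet-x^\circ,w_c\rangle_+\le D_c(x^\circ)\le D_c(x)+D_c(x').\tag{3}$$
Under a common translation of $x$ and $x'$, the gradient of $\hat D_c$ is $w_c^0-w_c$ almost everywhere. Put $\Phi=\nabla f_t(x)+\nabla f_t(x')$. Integrating by parts with $x-x'$ fixed gives
$$\mathbb E_t[w_c^0-w_c]=\mathbb E_t[\hat D_c\Phi],\qquad \mathbb E_t\langle x^\circ,w_c^0-w_c\rangle=\mathbb E_t\big[\hat D_c(\langle x^\circ,\Phi\rangle-K)\big].$$
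Moreover,
$$\Delta_c=\langle x^\circ,w_c-w_c^0\rangle+\langle x^\bullet-x^\circ,w_c\rangle_+ .$$
Apply (3), the density bound in both variables, and Lemma 1(c) in the variable on which $D_c$ does not depend. The two remaining quantities are again at most $M\,\mathbb E[D_cG^3(1+\|\nabla f\|)]$. ∎

**Lemma 3 (Correction).** Let $F$ be holomorphic on $\Omega(\varrho)$ with $\|F\|\le F_0$, where $R/8<\varrho\le R$. Then $\mathcal J^\dagger F$ is holomorphic on $\Omega(\varrho-R/8)$, and there
$$\|F-\mathcal J\mathcal J^\dagger F\|\le2^{-k}F_0,\qquad\|\mathcal J^\dagger F-F\|\le MF_0/N^2 .$$
The same holds for $\mathcal J_0$.

*Proof.* For $d>1$ and $t\in\Omega(\varrho-d)$, the Schwarz lemma applied to $\zeta\mapsto F(t+\zeta e_c)-F(t)$ gives
$$\|F(t-e_c)-F(t)\|\le2F_0/d.\tag{4}$$
By (2),
$$(F-\mathcal JF)(t)=\sum_ct_c\big[(B_cF)(t)-(B_cF)(t-e_c)\big].$$
Apply (4) to each $B_cF$ with $d=N^2$, and use Lemma 2. One application of $I-\mathcal J$ reduces the radius by $N^2$ and multiplies the bound by at most $M/N^2\le1/2$. After $k$ applications the radius has decreased by $R/8$. Both claims follow, the first from $I-\mathcal J\mathcal J^\dagger=(I-\mathcal J)^k$.

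The scalars $1/\sum_jt_j$ also satisfy the second identity in (2). On $\Omega(R)$ they are at most $2/m$ in modulus, and $\sum_c|t_c|\cdot2/m\le3$. So the same proof applies to $\mathcal J_0$. ∎

### A.2 Proof of the Theorem

**1) Truthfulness and participation.** If $t_c=0$, every term in the definitions of $b(t),u(t),V(t),r(t)$ belongs to another client and is evaluated at weights whose $c$-th entry is zero. Hence client $c$'s tariff distribution and rebate do not depend on its report.

Under each tariff, an honest report selects the client's best quota. This gives nonnegative utility because $(0,0)\in\Theta_c$ and $T(0)=0$. Rebates are nonnegative. Step 3 does not depend on reports, is feasible through $h\equiv0$, and covers the client's accuracy loss. So the mechanism is truthful and voluntary.

**2) Fairness.** Local fairness holds for every draw, and hence for the mixture. By (2),
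$$b(t)=\gamma\sum_ct_c\big(\mathbb E_tw_c(x,x')-\mathbb E_tw_c(x)\big)+\sum_ct_c\big(\alpha_c(t-e_c)-\alpha_c(t)\big).$$
Lemma 2 bounds the first term by $M\gamma$. On $\Omega(R/2)$, inequality (4) applied to $\alpha_c-w_c^0$ bounds the second by $M/R\le M\gamma$. Since $\gamma=1/(8kN)$, Lemma 3 gives
$$\|u\|\le\frac{M}{kN}\le1,\qquad\|b-\mathcal Ju\|\le2^{-k}\qquad\text{on }\Omega(3R/8).\tag{5}$$

We next bound the effect of replacing $g$ by $\tilde g$ at $t=\mathbf 1-e_c$. If $g(x)<0$, then $\|x-\bar x_t\|\ge kN/M$. By Lemma 1(b), this implies $G(x)\ge e^{kN/M}$. Lemma 1(c) then gives
$$\mathbb E_t[(1+\|x\|)g_-]\le M\,\mathbb E\big[G^3\,\mathbb 1\{G\ge e^{kN/M}\}\big]\le Me^{-kN/M}.$$
Since $|\tilde g-g|\le g_-+2g_+\mathbb E_tg_-$, we obtain
$$\mathbb E_t\big[(1+\|x\|)\,|\tilde g-g|\big]\le2^{-k}\le\frac1{4m^2}.\tag{6}$$
Under a linear tariff, each of $\|w_c\|$, $|\Delta_c|$ and $|T(y_c)|/\tau$ is at most $2(1+\|x\|)/s$. So the replacement changes the mean of each of $w_c$, $\Delta_c$ and $T(y_c)/\tau$ by at most $2^{-k}$.

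Let $\bar y$ be the sum of the mean quotas in the market stage, in the original coordinates. By (5), (6) and Lemma 1(a),
$$\|\bar y\|_\infty\le2Km\omega(m+1)2^{-k}\le K\omega\le\delta\tau.\tag{7}$$
The mean total contribution in the market stage is within $\delta$ of $\bar y$, and in step 3 it is zero. The global disparity is therefore at most $(1-\tau)(1+\tau)\delta\le\delta$.

**3) Accuracy.** Take an optimal fair classifier with contributions $z_c$ and total $z$. The quotas $z_c-p_cz$ are valid for it and sum to zero. Hence
$$\mathrm{OPT}-\sum_c\mathrm{Acc}_c^0\le H(\lambda_0).$$
Under any tariff, a client weakly prefers its choice $(v_c,y_c)$ to its choice at $\lambda_0$. Rearranging this preference gives
$$v_c\ge H_c(\lambda_0)+\langle\lambda_0,y_c\rangle+\tau\Delta_c.$$
Average over each client's lottery and sum over clients. By (7), $|\langle\lambda_0,\bar y\rangle|\le3\tau$. By Lemma 2 and (6), the means of the $\Delta_c$ sum to at least $-M$. So the market stage has accuracy at least $\mathrm{OPT}-M\tau$. Step 3 loses at most a further $\tau$.

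**4) Budget.** Define
$$L=\sum_c\|w_c^0\|\le m,\qquad \mu(t)=\bar x_t+\mathbb E_t[x(x-\bar x_t)^\top]u(t),\qquad S_c(t)=\tfrac12\mathbb E_t|\langle x-x',w_c^0\rangle| .$$
On $\Omega(3R/8)$ the functions $\mu$ and $S_c$ are holomorphic, with $\|\mu\|\le M$ and $|S_c|\le M\|w_c^0\|$. Writing a maximum of two numbers as their average plus half their distance gives
$$\int\tilde T(w_c^0)\,d\nu_{t,u(t)}=\langle w_c^0,\mu(t)\rangle+\gamma S_c(t).$$

Each payment satisfies $T(y_c)/\tau=\langle\lambda_0,y_c\rangle/\tau+\tilde T(w_c^0)+\Delta_c$. We substitute this into $V(t)/\tau$ for $t\in\Omega(R/4)$.

- The $\lambda_0$ terms total at most $3$ in modulus, by (5) and Lemma 1(a).
- The $\Delta_c$ terms total at most $M$, by Lemma 2.
- By (4), $\|\mu(t-e_c)-\mu(t)\|\le M/R$. Also $\|\sum_ct_cw_c^0\|\le2$ by (1), and $\sum_c|t_c|\|w_c^0\|\le L+1$. So the $\mu$ terms total at most $M(1+L/R)$.

Since $1/R=\gamma/N$, we conclude that on $\Omega(R/4)$,
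$$\Big|\frac{V(t)}{\tau}-\gamma\sum_ct_cS_c(t-e_c)\Big|\le M+\frac{M\gamma L}{N}.\tag{8}$$
In particular, $V_0:=\sup_{\Omega(R/4)}|V|\le M\tau(1+\gamma L)$.

At $t=\mathbf 1-e_c$, the measure $\pi_t$ is a probability measure. For a unit vector $e$, the density of $\langle x,e\rangle$ is bounded by its total variation, which is at most $\mathbb E_t\|\nabla f_t\|\le M$. The density of $\langle x-x',e\rangle$ obeys the same bound. Hence $S_c(\mathbf 1-e_c)\ge\|w_c^0\|/M$.

Lemma 3 and (4) give $|r(\mathbf 1-e_c)-V(\mathbf 1)|\le MV_0/N^2$. Combining these facts with (8) gives
$$\frac{r(\mathbf 1-e_c)}{\tau}\ge\gamma L\Big(\frac1M-\frac MN\Big)-M\ge-M.$$
Taking positive parts therefore changes the total rebate by at most $M\tau$.

Before positive parts are taken, the rebates sum to $(\mathcal J_0r)(\mathbf 1)$. By Lemma 3, this is within $2^{-k}V_0\le M\tau$ of $V(\mathbf 1)$. By (6), the actual tariff revenue in the market stage is within $\tau$ of $V(\mathbf 1)$. Step 3 costs the server $\tau$ in expectation. So the net balance is at most $M\tau$ in absolute value.

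Since $\tau=(2K)^{O(1)}\,\omega\log(2m)/\delta$, the theorem follows. ∎

## Appendix B. Proof of Theorem 2

Let $d_c\in[-1/2,1/2]$ be client $c$'s acceptance rate in group $1$ minus its rate in group $-1$. Then $z_c=d_c/m$, and global fairness requires $\sum_cd_c\le m\delta$.

**1) No payments.** Let $\eta=(1+a\theta_c)/2$ throughout group $a$ of client $c$, where the $\theta_c$ are independent and uniform on $\{1/2,1\}$. The client's gain over standing alone is $\theta_c(d_c-\delta)/(2m)$.

Both types want to maximize $d_c$. Truthfulness therefore makes its mean the same for both reports, whatever the others report. So the expected total gain is $\frac{3}{8m}\mathbb E\sum_c(d_c-\delta)\le0$.

For comparison, form $\lfloor m/2\rfloor\ge m/3$ pairs. In a pair with different types, give the higher type $d_c=\delta+1/4$ and the lower type $d_c=\delta-1/4$. Give every other client $d_c=\delta$. This is fair, and each pair gains $1/(32m)$ in expectation. The expected loss is thus at least $1/96$, which proves (a).

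**2) Arbitrary payments.** We embed a bilateral trade in the style of Myerson and Satterthwaite. In a *base client*, a fraction $\delta$ of group $1$ has $\eta=1$ and everyone else has $\eta=0$. Two clients are modified:

- In the *buyer*, a further quarter of group $1$ has $\eta=(1+\beta)/2$, with $\beta\in\{1/3,1\}$.
- In the *seller*, a quarter of group $-1$ has $\eta=(1-\sigma)/2$, with $\sigma\in\{0,2/3\}$.

Features identify these subpopulations, and their distribution does not depend on $\beta$ or $\sigma$. For every client, accepting just the original fraction $\delta$ is optimal when standing alone.

Measure mass and utility in units of $1/(8m)$. Let $q$ and $q'$ be the accepted fractions of the buyer's and seller's special quarters. Let $\ell$ be the mass of all other decisions that differ from the stand-alone rules. The total gain is $\beta q-\sigma q'-\ell$, and global fairness implies $q\le q'+\ell$. The choice $q=q'=1$, $\ell=0$ is fair.

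Suppose that the cost is at most $\xi$ units.

- At $(\beta,\sigma)=(1/3,0)$, the gain is at most $q/3$ and $1/3$ is attainable. So $q\ge1-3\xi$.
- At $(1,2/3)$, the gain is at most $q'/3$ and $1/3$ is attainable. So $q'\ge1-3\xi$.

At $(1,0)$, the buyer can report $\beta=1/3$ and copy that type's classifiers. Since the mechanism is voluntary, this earns at least $\frac23(1-3\xi)$. The seller can guarantee the same amount by reporting $\sigma=2/3$. By truthfulness and voluntary participation, total utility is at least $4/3-4\xi$.

Total utility is also the gain plus the subsidy, which is at most $1+\xi$. Hence $\xi\ge1/15$, which proves (b).

**3) VCG.** Take $m/2$ buyers with $\beta=1$ and $m/2$ sellers with $\sigma=0$. By the same accounting, the optimal gain is $m/2$ units, and it falls by one unit when any one client stands alone. VCG therefore gives every client utility one. The subsidy is $m/2$ units, which equals $1/16$. This proves (c). ∎
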